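\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{ON THE OPTIMAL DURABILITY OF A LOSS STORAGE NETWORK WITH FINITE CAPACITY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the smallest rate at which a large open storage network can lose files while holding a prescribed mean number of them. The minimum is over all adaptive policies of admission, placement, duplication and erasure. There are $N$ servers with $c$ places each. A breakdown empties a whole server, each server has its own bandwidth, proportional to $c$, and durations are exponential. Files are replicated or encoded with a fixed erasure code. Suppose that $c=N^{\kappa+o(1)}$ and that the number of files, away from the thresholds, leaves room for $r\ge1$ redundant fragments per file. For $\kappa>1$, $\kappa\notin\{2,\dots,r\}$, we prove that the optimal lifetime of a file is asymptotic to an explicit constant times $\prod_{j=1}^r\min(N^j,c)$. The constant involves a moment of the workload of an $M/D/1$ queue. It is approached by a balanced random placement with priority to the most exposed files. For the other values of $\kappa>0$ we obtain the same product up to a factor $N^{o(1)}$.
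\end{abstract}

\section{Introduction}

The subject of this paper is the best possible operation of an open storage network made of unreliable servers of finite capacity.

A server that breaks down loses all its contents at once. A file survives only if it is rebuilt before too many of its other servers fail. Each server can contribute only its own bandwidth, and only to the files that it holds. The operator decides which files to admit, where to put them, which to duplicate first and which copies to give up. Space and bandwidth spent on redundancy are not available for new files. We ask how long files can be made to live when a given number of them must be stored.

The network has $N$ servers with $c$ places each, so its capacity is $F_N=Nc$. Each server fails at rate $\mu$ and can be read at rate $\lambda c$. A file is stored as at most $d$ fragments, any $k$ of which suffice to rebuild it; replication is the case $k=1$. The parameters $\lambda,\mu,k,d$ are fixed, and
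\begin{equation}\label{kappa}
\lim_{N\to+\infty}\frac{\log c}{\log N}=\kappa\in(0,+\infty).
\end{equation}
The network must hold $\alpha F_N$ files on average. It can sustain about $bF_N$ fragments, where $b=\min(1,\lambda/(k\mu))$. Hence every file can be given $p=\min(d,\lfloor b/\alpha\rfloor)$ fragments. We assume that $r=p-k\ge1$ and that $\alpha\ne b/p$.

The main result (Theorem~\ref{main}) concerns $\kappa>1$, $\kappa\notin\{2,\dots,r\}$. It states that the optimal lifetime over all non-anticipating policies is asymptotic to an explicit constant times
\begin{equation}\label{law}
\prod_{j=1}^r\min(N^j,c).
\end{equation}
The product has a simple meaning. After $j$ breakdowns in quick succession, of the order of $cN^{1-j}$ files have been hit by all of them. The whole network needs a time of order $N^{-j}$ to repair these files, and a single repair takes a time of order $1/c$.

In the large-disk regime $\kappa>1$, successive redundant fragments therefore multiply the lifetime by $N,N^2,N^3,\dots$, until this gain is capped by $c$. The constant depends on the load through a moment of the workload of an $M/D/1$ queue whose customers are the failed disks.

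In the small-disk regime $\kappa<1$ and in the critical regime $\kappa\in\{1,\dots,r\}$, we prove that \eqref{law} is the optimal lifetime up to a factor $N^{o(1)}$ (Theorem~\ref{expo}). We do not determine the constant in these two regimes.

The lower bound on losses rests on convexity. A policy cannot know which server fails next, and averaging over that server reduces any placement to a perfectly spread one. For the upper bound we schedule the duplications by fluid queues driven only by the breakdown times. Given the breakdowns, almost all files then evolve independently, and the constraints at each server follow from concentration.

The problem comes from the work of El Kharroubi and El Masmari \cite{EE2}, which continues \cite{EE1}. They put forward the double aim of long-lived and numerous files in an open network of finite capacity, and they study fluid limits for two copies under one policy. Their model, like that of Feuillet and Robert \cite{FR}, lets copies fail independently and pools the bandwidth of all servers. Under these two simplifications, Sun, Feuillet and Robert \cite{SFR} proved that a stable closed network with $d$ copies and $O(N)$ files decays on the time scale $N^{d-1}$. They also found a local equilibrium in which files have $p$ or $p+1$ copies. We borrow from them this mixture and the use of cumulative counts of files. They describe the model that records the location of each copy, and set it aside as intractable. Aghajani, Robert and Sun \cite{ARS} removed both simplifications. For one policy and a bounded mean number of files per server, they obtained mean-field limits and bounds on the decay rate. The imbalance caused by uniform random placement is analysed in \cite{SSMRS}.

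Spreading the files widely, known as declustered placement, and repairing the most exposed files first are established ideas in storage engineering. The effect of placement is examined in \cite{LCZ,VIH}. Closest to our formula are the works of Iliadis and Venkatesan \cite{IV,VI}. For highly reliable disks and particular symmetric placements, they approximate the loss by that along the most direct path to it, and they find declustering to be the best of these placements. Their expression corresponds to the light-traffic limit of our constant when $\kappa>r$ (Remark~\ref{light}). Luby \cite{Luby} treats a different question, the repair traffic needed when arbitrary codes are allowed. We know of no earlier result that identifies the optimal loss rate over all adaptive policies in a network with finite disks, whole-server breakdowns and local bandwidth.

\paragraph*{Outline of the paper.} The model and the two theorems are given in Section~\ref{model}. Section~\ref{lower} proves a lower bound on the loss rate of every policy. Section~\ref{upper} constructs policies that approach it. The large-disk regime is completed in Section~\ref{large}, and the other two regimes in Section~\ref{small}.

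\section{Stochastic Model}\label{model}

Fix integers $1\le k<d$ and real numbers $\lambda,\mu,\xi>0$. A file present in the network has between $k$ and $d$ fragments, on distinct servers. A server holds at most $c$ fragments. A file left with fewer than $k$ fragments is \emph{lost}, and its remaining fragments are removed. The network starts empty and has four kinds of transitions.
\begin{enumerate}
\item \emph{Breakdown.} At the points $(t_i)$ of a Poisson process of rate $\mu N$, a uniformly chosen server $U_i$ is replaced by an empty one.
\item \emph{Duplication.} Let $f$ be a file with fewer than $d$ fragments, $H$ a set of $k$ servers holding $f$, and $v$ a server that has a free place and does not hold $f$. At a rate $\nu(f,H,v)\ge0$ chosen by the policy, a fragment of $f$ is computed from $H$ and written on $v$. At all times,
\begin{equation}\label{band}
\sum_{(f,H,v):\,u\in H}\nu(f,H,v)\le\lambda c\qquad\text{for every server }u.
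\end{equation}
\item \emph{Admission.} New files are offered according to a Poisson process of rate $\xi Nc$. The policy either rejects the file or stores between $k$ and $d$ fragments of it in free places.
\item \emph{Erasure.} The policy may erase fragments at any time. A file destroyed in this way counts as lost.
\end{enumerate}
Duplications are obtained by thinning Poisson measures. These measures, the times $(t_i)$, the marks $(U_i)$, the offers and the auxiliary randomness of the policy are independent. A \emph{policy} is any non-anticipating rule for the above decisions, with predictable rates.

Put $\sigma=\lambda/k$ and $b=\min(1,\sigma/\mu)$. Summing \eqref{band} over servers shows that
\begin{equation}\label{speeds}
\begin{gathered}
\text{the total duplication rate is at most }\sigma Nc,\\
\text{a file with $h$ fragments is duplicated at rate at most }h\sigma c.
\end{gathered}
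\end{equation}

\subsection{The optimal loss rate}

Let $K(t)$ be the number of files present at time $t$, and $X_0(t)$ the number lost up to time $t$.

\begin{definition}
The loss rate and the mean content of a policy are
\[
L=\limsup_{T\to+\infty}\frac{\E X_0(T)}{T},\qquad
\bar K=\liminf_{T\to+\infty}\frac1T\int_0^T\E K(t)\,dt.
\]
The optimal loss rate and the optimal lifetime are
\[
L_{N,c}(\alpha)=\inf\{L:\ \bar K\ge\alpha Nc\},\qquad
D_{N,c}(\alpha)=\frac{\alpha Nc}{L_{N,c}(\alpha)}.
\]
\end{definition}

The name of $D_{N,c}$ comes from Little's formula. In the whole paper, $p$ is an integer with $k<p\le d$, and one of the following holds:
\begin{equation}\label{load}
\begin{array}{lll}
p<d, & b/(p+1)<\alpha<b/p, & x:=(p+1)\alpha-b;\\[2pt]
p=d, & 0<\alpha<b/d, & x:=\alpha.
\end{array}
\end{equation}
We write
\[
r=p-k,\qquad h_j=p-j,\qquad \rho=\frac{px\mu}{\sigma}.
\]
Since $0<x\le\alpha<b/p$, we have $0<\rho<1$.

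Let $\mathcal N_\rho$ be a Poisson process of rate $\rho$. The variable $W=\sup_{t\ge0}(\mathcal N_\rho(t)-t)$ is the stationary workload of the $M/D/1$ queue with unit service times. Its moments are finite and are given by the recurrence of Tak\'acs \cite{Tak},
\begin{equation}\label{takacs}
\E W^m=\frac{\rho}{1-\rho}\sum_{i=1}^m\binom mi\frac{\E W^{m-i}}{i+1}.
\end{equation}
For $1\le q\le r$ define
\begin{equation}\label{gamma}
\Gamma_q=\mu\Big(\frac\mu\sigma\Big)^{r-1}(px)^q\,\frac{\E W^q}{q!}\prod_{i=1}^q(p-i)^{q-i+1}.
\end{equation}
Limits are taken along an arbitrary sequence of pairs $(N,c)$ with $N\to+\infty$.

\begin{theorem}\label{main}
Assume \eqref{kappa} and \eqref{load}, with $\kappa>1$ and $\kappa\notin\{2,\dots,r\}$. Let $q=\min(r,\lfloor\kappa\rfloor)$. Then
\[
L_{N,c}(\alpha)\sim\Gamma_q\,\frac{Nc}{N^{q(q+1)/2}\,c^{\,r-q}},
\qquad\text{that is,}\qquad
D_{N,c}(\alpha)\sim\frac{\alpha}{\Gamma_q}\prod_{j=1}^r\min(N^j,c).
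\]
For each $\varepsilon>0$ and $N$ large, the optimum is attained within a factor $1+\varepsilon$ by a policy under which the duplications towards any one server have total rate at most $C_\varepsilon c$, with $C_\varepsilon$ independent of $N$.
\end{theorem}

As in \cite{ARS}, the model limits only reading. The last assertion shows that the policy also spreads its writing over the network.

\begin{theorem}\label{expo}
Assume \eqref{kappa} and \eqref{load}, with any $\kappa>0$. Then
\[
\lim_{N\to+\infty}\frac{\log D_{N,c}(\alpha)}{\log N}=\sum_{j=1}^r\min(j,\kappa).
\]
\end{theorem}

Given $q\in\{0,\dots,r\}$, the proofs use the notation
\begin{equation}\label{tau}
\tau_j=\begin{cases}N^{-j},&1\le j\le q,\\ 1/c,&j>q,\end{cases}
\qquad \Pi_0=Nc,\qquad \Pi_j=Nc\,\tau_1\cdots\tau_j.
\end{equation}
In this notation, Theorem~\ref{main} states that $L_{N,c}(\alpha)\sim\Gamma_q\Pi_r$.

\section{Balance equations and the lower bound}\label{lower}

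Condition \eqref{kappa} is not needed in this section.

\begin{proposition}\label{low}
Assume \eqref{load} and let $N,c\to+\infty$. For every $q\in\{1,\dots,r\}$,
\[
\liminf L_{N,c}(\alpha)/\Pi_r\ge\Gamma_q.
\]
For $q=0$ this lower limit is positive.
\end{proposition}

Consider a policy with $\bar K\ge\alpha Nc$ and loss rate $L$. For $0\le j\le r$, let $Y_j(t)$ be the number of files present that have at most $h_j$ fragments. A file ceases to be counted by $Y_j$ only when it is duplicated or lost.

For fixed $N$ and $c$, the vector of the numbers of files with $k,\dots,d$ fragments takes finitely many values. Choose $T_n\to+\infty$ such that its law, averaged over $[0,T_n]$, converges. We denote by $\av{\cdot}$ the expectation under the limit.

\begin{lemma}\label{balance}
For $1\le j\le r$ and $a\ge0$,
\begin{align}
\av{Y_0}+r\av{Y_1}&\ge xNc-dL/\mu,\label{b1}\\
\sigma Nc\av{\ind{Y_j>a}}+p\mu\av{(Y_j-a)^+}+L&\ge\mu\av{\big(h_{j-1}Y_{j-1}-(N+p)a\big)^+},\label{b2}\\
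(h_j\sigma c+p\mu)\av{Y_j}+L&\ge\mu h_{j-1}\av{Y_{j-1}},\label{b3}\\
L&\ge\mu h_r\av{Y_r}.\label{b4}
\end{align}
\end{lemma}

\begin{proof}
We use repeatedly that a bounded function of the state has equal long-run mean rates of increase and decrease.

If $p=d$, then $Y_0=K$ and \eqref{b1} is clear. Otherwise let $S\le Nc$ be the number of fragments. At most $X_0(T)+Nc$ files are admitted before time $T$, so the balance of $S$ gives $\mu\av S\le\sigma Nc+dL$. Hence $\av S\le bNc+dL/\mu$. Now \eqref{b1} follows from
\[
(p+1)K-S\le Y_0+Y_1+\dots+Y_r\le Y_0+rY_1.
\]

Let $B_v$ be the number of files that have exactly $h_{j-1}$ fragments, one of which is on server $v$. Then $\sum_vB_v=h_{j-1}(Y_{j-1}-Y_j)$, and a breakdown of $v$ adds these $B_v$ files to those counted by $Y_j$. Losses aside, it increases $(Y_j-a)^+$ by at least $(B_v-a)^+$. Each lost file decreases $(Y_j-a)^+$ by at most one, and each duplication decreases it by at most $\ind{Y_j>a}$. By \eqref{speeds},
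\[
\sigma Nc\av{\ind{Y_j>a}}+L\ge\mu\Big\langle\sum_v(B_v-a)^+\Big\rangle
\ge\mu\av{\big(h_{j-1}(Y_{j-1}-Y_j)-Na\big)^+},
\]
where the middle term is read as a lower limit along $(T_n)$. Since $Y_j\le a+(Y_j-a)^+$, this gives \eqref{b2}.

The same argument for $Y_j$ itself gives \eqref{b3}, because the files that it counts are duplicated at total rate at most $h_j\sigma cY_j$. Finally, a file with $h_r=k$ fragments is lost at rate at least $k\mu$, which is \eqref{b4}.
\end{proof}

The next lemma shows that no policy avoids the queue formed by successive failed disks.

\begin{lemma}\label{md1}
For a sequence of such policies with $L=o(Nc)$, and for every $\theta\ge0$,
\[
\liminf\av{(Y_1/c-\theta)^+}\ge\E(pxW-\theta)^+.
\]
\end{lemma}

\begin{proof}
We may work along a subsequence on which the left side is bounded. Then $\av{Y_1}=O(c)$, and \eqref{b1} gives $\av{Y_0}\ge(x-o(1))Nc$.

Fix $T,M>0$ and consider a window $(t,t']$ with $t'=t+T/N$. Let $\G$ be generated by the history up to time $t$ and by all the breakdown \emph{times}. For $s\in[t,t']$, let $n(s)$ and $R(s)$ be the numbers of breakdowns and of duplications in $(s,t']$. Let $\Lambda$ be the number of files lost in the window. Let $B^i$ be the number of files that, just before $t_i$, have exactly $p$ fragments, one of them on $U_i$. Then
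\begin{equation}\label{path}
Y_1(t')\ge\sum_{s<t_i\le t'}B^i-R(s)-\Lambda.
\end{equation}
The Poisson measures driving the duplications are independent of the breakdown times, so $\E(R(s)\mid\G)\le\sigma Nc(t'-s)$. For $t_i>t$, the mark $U_i$ is independent of $\G$ and of the history before $t_i$. Therefore, for $t_i$ in the window,
\begin{align*}
\E(B^i\mid\G)&=\frac pN\,\E\big(Y_0(t_i-)-Y_1(t_i-)\mid\G\big)\\
&\ge\frac pN\Big(Y_0(t)-\E\big(Y_1(t')+R(t)+\Lambda\mid\G\big)\Big).
\end{align*}
The inequality holds because $Y_0$ and $Y_1$ decrease only through duplications and losses.

Put $\Phi(z)=\sup_{t\le s\le t'}\big(z\,n(s)-\sigma N(t'-s)\big)$. Take conditional expectations in \eqref{path}, and then the supremum over $s$. On the event $\{n(t)\le M\}$ we get
\[
\Big(1+\frac{pM}N\Big)\E\Big(\frac{Y_1(t')}c\Bigm|\G\Big)\ge\Phi\Big(\frac{pY_0(t)}{Nc}\Big)-\eta_t,
\]
where
\[
\eta_t=\frac1c\,\E\Big(\Lambda+\frac{pM}N\big(R(t)+\Lambda\big)\Bigm|\G\Big).
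\]
The long-run average in $t$ of $\E\eta_t$ is at most $(1+pM/N)TL/(Nc)+pM\sigma T/N$, which tends to $0$.

The function $\varphi(z)=\E\big[(\Phi(z)-\theta)^+\ind{n(t)\le M}\big]$ is convex and non-decreasing, and it depends neither on $t$ nor on $N$. The breakdown times in the window are independent of $Y_0(t)$. Jensen's inequality, applied first given $\G$ and then to $\varphi$, yields
\[
\liminf\av{(Y_1/c-\theta)^+}\ge\liminf\av{\varphi\big(pY_0/(Nc)\big)}\ge\varphi(px).
\]
The variable $\Phi(px)$ has the law of $\sup_{0\le s\le T}(px\,\mathcal N_\mu(s)-\sigma s)$. Let $M\to+\infty$ and then $T\to+\infty$. By monotone convergence, $\varphi(px)$ tends to $\E(pxW-\theta)^+$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{low}]
It suffices to consider sequences of policies with $L=O(\Pi_r)$. Then $L=o(\Pi_j)$ for every $j<r$.

Let $q\ge1$. For $1\le j\le q$ put
\[
g_j(\theta)=N^{j(j-1)/2}\av{\big(N^{j-1}Y_j/c-\theta\big)^+}.
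\]
We claim that, for all $\theta\ge0$,
\begin{equation}\label{claim}
\liminf g_j(\theta)\ge\Big(\frac\mu\sigma\Big)^{j-1}\Big(\prod_{i=1}^{j-1}h_i^{1-i}\Big)
\frac{\E\big[\big((h_1\cdots h_{j-1}\,pxW-\theta)^+\big)^j\big]}{j!}.
\end{equation}
For $j=1$ this is Lemma~\ref{md1}. For $j\ge2$, take $a=ucN^{1-j}$ in \eqref{b2}, divide by $\Pi_{j-1}$ and integrate over $u\in[\theta,M]$. Since $\int_\theta^M\ind{y>u}du\le(y-\theta)^+$ and $g_j$ is non-increasing,
\[
\big(\sigma+p\mu MN^{-j}\big)g_j(\theta)+\frac{ML}{\Pi_{j-1}}
\ge\mu h_{j-1}\int_\theta^Mg_{j-1}\Big(\frac{(1+p/N)u}{h_{j-1}}\Big)du.
\]
Apply Fatou's lemma and the induction hypothesis. The factor $1+p/N$ has no effect, because $g_{j-1}$ is monotone and the right side of \eqref{claim} is continuous in $\theta$. Letting $M\to+\infty$ proves \eqref{claim}.

As $\av{Y_q}=\Pi_qg_q(0)$, we obtain
\[
\liminf\frac{h_q\av{Y_q}}{\Pi_q}\ge\Big(\frac\mu\sigma\Big)^{q-1}(px)^q\,\frac{\E W^q}{q!}\prod_{i=1}^qh_i^{q-i+1}.
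\]
For $q=0$ the lower limit on the left is positive by \eqref{b1}, since $Y_1\le Y_0$.

For $q<j\le r$, relation \eqref{b3} gives
\[
\liminf\frac{h_j\av{Y_j}}{\Pi_j}\ge\frac\mu\sigma\,\liminf\frac{h_{j-1}\av{Y_{j-1}}}{\Pi_{j-1}}.
\]
Together with \eqref{b4}, this completes the proof.
\end{proof}

\section{Fluid queues and the upper bound}\label{upper}

Here \eqref{kappa} and \eqref{load} are in force, with
\begin{equation}\label{window}
q<\kappa<q+1\qquad\text{for some }q\in\{1,\dots,r\}.
\end{equation}

\begin{proposition}\label{up}
Under these conditions, for every $\varepsilon>0$ and $N$ large, there is a policy with $\bar K\ge\alpha Nc$ and $L\le(1+\varepsilon)\Gamma_q\Pi_r$. Its duplications towards any one server have total rate at most $C_\varepsilon c$.
\end{proposition}

We first build an auxiliary system of \emph{labels}, which ignores the constraints of the network. We then show that it almost never violates them, and finally we attach files to the labels.

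Put
\[
\delta_0=\min(\kappa-q,\ q+1-\kappa),\qquad \delta=\frac{\delta_0}{4d},\qquad \ell=\lceil(\log N)^2\rceil.
\]
For $N$ large, $\tau_j=\max(N^{-j},1/c)$ for all $j$, and
\begin{equation}\label{gaps}
\tau_{j+1}\le N^{-\delta_0+o(1)}\tau_j\quad(1\le j\le q),\qquad cN^{-q-1}\le N^{-\delta_0+o(1)}.
\end{equation}
The letter $C$ denotes constants independent of $N$. A quantity is \emph{negligible} if it is $O(N^{-A})$ for every $A$. We use Chernoff's bound in the following form: if $Z$ is a sum of independent $[0,1]$-valued variables and $\E Z\le m$, then $\Prob(Z\ge(1+\eta)m)\le e^{-\eta^2m/3}$ for $0<\eta\le1$.

Choose $x'>x$ and $x''\ge0$, with $x''=0$ if $p=d$, such that
\[
x'+x''>\alpha,\qquad \beta:=px'+(p+1)x''<b.
\]
One can take $x'$ arbitrarily close to $x$. For $p<d$, use $x'=x+\eta$ and $x''=\alpha-x'+\eta/(2p+2)$, which give $\beta=b-\eta/2$. Next choose $\sigma'\in(\mu\beta,\sigma)$, and then $\omega>1$ with
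\begin{equation}\label{omega}
\omega\beta<1,\qquad\omega^d\sigma'<\sigma.
\end{equation}

\subsection{Placement}

There are $\lfloor x'Nc\rfloor$ \emph{short} labels with $p$ addresses each, and $\lfloor x''Nc\rfloor$ \emph{long} labels with $p+1$ addresses each. An address is a place reserved on a server.

Fix an integer $G>d$ with $G/(G-d)\le\sqrt\omega$. Divide the servers into $G$ groups whose sizes differ by at most one. Each label, independently and once and for all, assigns its addresses to distinct groups uniformly at random.

Each group carries a probability vector $(w_v)$ with entries at most $\bar w=\sqrt\omega\,G/N$. Initially this vector is uniform, and each address is placed independently according to it. Suppose that a server $u$ of weight $m$ breaks down. Set $w_u=0$, and let $(\pi_v)$ be the probability vector on the group proportional to the free room $\bar w-w_v$. Add $m\pi_v$ to each $w_v$, and move each address on $u$ independently to a server drawn from $\pi$.

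The total free room in this operation is $m+\sqrt\omega-1+o(1)$. Hence the bound $\bar w$ is preserved, and
\begin{equation}\label{land}
\pi_v\le C/N.
\end{equation}
Let $\F$ be generated by all the breakdown times and marks. Given $\F$, the address paths of different labels are independent. Given also the groups of a label, its addresses move independently, and each has as its law the current vector $w$ of its group. Thus, at any $\F$-measurable time and for $j\le d$,
\begin{equation}\label{spread}
\Prob\left(\begin{array}{c}j\text{ given distinct addresses of a label}\\ \text{are on }j\text{ given servers}\end{array}\Bigm|\F\right)
\le\frac{\bar w^{\,j}}{(G-d)^j}\le\Big(\frac\omega N\Big)^j.
\end{equation}

A label is \emph{hit} when the server of one of its addresses breaks down. Its addresses are always on distinct servers. So its hits form a Poisson process of rate $p\mu$ or $(p+1)\mu$ in the natural filtration of the system.

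\subsection{Fluid queues}

We use fluid queues with contents $V_{-1},V_0,V_1,\dots,V_{q+1}$. Each queue is a list of intervals. The non-empty queue of highest index is consumed from its head at unit speed. A breakdown at time $t$ appends one interval to each queue, with the following lengths:
\[
\begin{array}{c|ccccc}
\text{queue}&V_{-1}&V_0&V_1&V_j\ (2\le j\le q)&V_{q+1}\\ \hline
\rule{0pt}{20pt}\text{length}&N^{-1-\delta}&\dfrac{(p+1)x''}{\sigma'N}&\dfrac{px'}{\sigma'N}&\dfrac{h_{j-1}}N\,V_{j-1}(t-)&\dfrac{N^\delta}c
\end{array}
\]
For $1\le j\le q$, the queue $V_j$ is the time set aside for short labels hit $j$ times. The queue $V_{q+1}$ is for short labels hit more often, $V_0$ is for long labels hit once, and $V_{-1}$ lets pending repairs finish.

A \emph{cycle} starts at a breakdown that finds all queues empty, and ends when they are all empty again. If a cycle reaches its $\ell$-th breakdown, it is \emph{cut}: all queues are emptied just after that breakdown. A \emph{period} is a cycle together with the idle time that follows it.

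By induction on $j$, the total length appended to $V_j$ in a cycle is at most $N^{-j+o(1)}$, for $1\le j\le q$. So a breakdown appends at most $(\beta/\sigma'+o(1))/N$ in total, and a cycle lasts at most $\ell(\beta/\sigma'+o(1))/N$. A cut requires $\ell-1$ further breakdowns within this time. As $\mu\beta<\sigma'$, its probability is at most $e^{-\ell/C}$, which is negligible.

The queues regenerate at each period. In this section $\av\cdot$ denotes their long-run average. Let $W'$ be defined as $W$, with load $px'\mu/\sigma'<1$.

\begin{lemma}\label{fluid}
\[
\limsup N^{q(q+1)/2}\av{V_q}\le\mu^{q-1}\Big(\frac{px'}{\sigma'}\Big)^q\,\frac{\E(W'^{\,q})}{q!}\prod_{i=1}^{q-1}h_i^{q-i+1}.
\]
\end{lemma}

\begin{proof}
For $1\le j\le q$ put $z_j=N^jV_j\le N^{o(1)}$, $e_j=N^{j(j-1)/2}$ and $P_j=\av{\ind{V_j>0}}$.

The sum $V_1+\dots+V_{q+1}$ is consumed at unit speed while positive, and its upward jumps are at most $(px'/\sigma'+o(1))/N$. It is thus dominated by an $M/D/1$ workload. By \eqref{takacs} the moments of this workload are continuous in the load, so
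\begin{equation}\label{top}
\limsup\av{z_1^q}\le(px'/\sigma')^q\,\E(W'^{\,q}).
\end{equation}

Let $2\le j\le q$. Cycles in which $V_j$ receives some fluid occur at rate at most $\mu NP_{j-1}$. In such a cycle, $V_j$ is positive for no longer than the total length appended to $V_j,\dots,V_{q+1}$, which is at most $N^{-j+o(1)}$. By induction, $e_jP_j\le N^{o(1)}$. Similarly, $V_j$ is positive without being consumed for no longer than the total length appended to $V_{j+1},\dots,V_{q+1}$. By \eqref{gaps} this is at most $N^{-j-\delta_0+\delta+o(1)}$. Hence, for each $m\ge1$,
\[
e_j\av{z_j^m\ind{V_j\text{ is not being consumed}}}\longrightarrow0.
\]
Cuts only decrease $z_j$, so the balance of $z_j^{m+1}$ gives
\begin{align*}
(m+1)N^j\av{z_j^m\ind{V_j\text{ is being consumed}}}
&\le\mu N\av{(z_j+h_{j-1}z_{j-1})^{m+1}-z_j^{m+1}}\\
&\le\mu N\big(h_{j-1}^{m+1}\av{z_{j-1}^{m+1}}+N^{o(1)}P_j\big).
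\end{align*}
Multiply by $e_{j-1}/N$ and use $e_j=N^{j-1}e_{j-1}$. This yields
\[
e_j\av{z_j^m}\le\frac{\mu h_{j-1}^{m+1}}{m+1}\,e_{j-1}\av{z_{j-1}^{m+1}}+o(1).
\]
Apply this with $m=q-j+1$ for $j=q,\dots,2$, and conclude with \eqref{top}.
\end{proof}

\subsection{Duplication rules}

An address is either \emph{full} or \emph{empty}. Between cycles all addresses are full. An address that is hit moves as described above and becomes empty. A label \emph{dies} when fewer than $k$ of its addresses are full, and it stays dead until the end of the cycle. Its addresses continue to move and to be hit. A live label with an empty address is \emph{incomplete}. At the end of a cycle all addresses are declared full again.

To serve an incomplete label at speed $g$ means to fill its most recently emptied address at rate $g$, this rate being shared equally among the $k$-subsets of its full addresses. We call such a transition a \emph{repair}. If the label has $h$ full addresses, each of their servers is read at rate $gk/h$.

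The speeds prescribed by the following three rules are added.
\begin{enumerate}
\item[(R1)] An incomplete label that has been hit $n\ge2$ times in the current cycle is served at speed $N^{-\delta}/\tau_n$.
\item[(R2)] At its first hit of the cycle, a short label picks a uniform point in the interval just appended to $V_1$. A long label does the same in $V_0$. The label \emph{waits} until its point is consumed. It then becomes \emph{active}, and is served at speed $\gamma=cN^{-\delta}$ whenever $V_{q+1}=0$. If a label waiting in $V_j$, $1\le j<q$, is hit on a full address, it picks a uniform point in the interval just appended to $V_{j+1}$ and waits there instead.
\item[(R3)] A label waiting in $V_q$ that is hit on a full address, and survives, becomes \emph{urgent}. It stays urgent after further hits on full addresses, as long as it lives. A label is \emph{crowded} when one of its addresses shares a server with an address of another label hit more than $q$ times in the cycle. Whenever $V_{q+1}>0$, an urgent label that has $h$ full addresses and is not crowded is served at speed $h\sigma'c$.
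\end{enumerate}
Any repair, and any hit not mentioned in (R2) or (R3), ends the waiting, active or urgent status of the label for the rest of the cycle.

Rules (R2) and (R3) take turns in using almost all the bandwidth. Rule (R1) uses a vanishing part of it and covers the exceptional histories. Only (R3) makes labels interact, and an urgent label does not wait or become active again in the same cycle. Therefore, given $\F$, the waiting and active statuses of different labels are independent.

\begin{lemma}\label{counts}
Conditionally on $\F$, the following hold for every cycle and every server $v$.
\begin{enumerate}
\item[(a)] Let $n\le q+1$. At a given time, the probability that a given label has been hit at least $n$ times in the cycle and has an address on $v$ is at most $N^{-n-1+o(1)}$.
\item[(b)] Let $1\le j\le q$. The mean number of points picked per unit length of $V_j$ is at most $\omega^j\sigma'Nc$. For the labels that have a full address on $v$ when they pick, it is at most $h_j\omega^{j+1}\sigma'c$. For $V_0$ the two bounds are $\omega\sigma'Nc$ and $p\,\omega^2\sigma'c$.
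\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on the groups of the label. There are at most $\ell^nd^{n+1}$ ways to choose $n$ breakdowns, the addresses that they hit, and the address that is on $v$. Each choice imposes $n+1$ requirements, each saying that a given address is on a given server at a given time. To meet its first requirement, an address must be on that server at the start of the cycle or land there at one of at most $\ell$ breakdowns. To meet a later one it must land there, since it was moved at the previous requirement. By \eqref{land} and $\bar w\le C/N$, each requirement has conditional probability at most $C\ell/N$.

(b) Let $I_i(s)$ be the length appended to $V_i$ at the breakdown time $s$. Let $I_i(s,s')$ be the part of it that remains just before $s'$. Thus
\[
\sum_{s<s'}I_i(s,s')=V_i(s'-)=\frac N{h_i}\,I_{i+1}(s')\qquad(1\le i<q).
\]
A label that picks a point in $V_j$ at time $s_j$ has been hit on full addresses at times $s_1<\dots<s_j$ and has had no repair. So the addresses hit were already on the servers concerned at the start of the cycle. By \eqref{spread} this has probability at most $ph_1\cdots h_{j-1}(\omega/N)^j$.

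Moreover, for each $i<j$, its point in $V_i$ was still unconsumed at time $s_{i+1}$. The uniform variables used to pick points are independent of the addresses. They contribute to the density of the last point the factor
\[
\frac1{I_j(s_j)}\sum_{s_1<\dots<s_{j-1}<s_j}\ \prod_{i=1}^{j-1}\frac{I_i(s_i,s_{i+1})}{I_i(s_i)}
=\frac{\sigma'N}{px'}\,\frac{N^{j-1}}{h_1\cdots h_{j-1}}.
\]
Here intervals of length zero are omitted, and the equality follows by summing over $s_1,s_2,\dots$ in turn. Multiplying the two factors, and then by the bound $x'Nc$ on the number of short labels, gives $\omega^j\sigma'Nc$.

A full address on $v$ must also have been there at the start of the cycle. By \eqref{spread}, this further condition multiplies the bound by $h_j\omega/N$. For $V_0$, repeat the computation for $j=1$ with $(p+1,x'')$ in place of $(p,x')$.
\end{proof}

\subsection{Capacity and bandwidth constraints}

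\begin{lemma}\label{feasible}
There is a constant $C_1$ with the following property. Given $\F$, for every period, and outside an event of uniformly negligible probability, throughout the period every server carries at most $c$ addresses, is read at total rate at most $\lambda c$, and receives repairs at total rate at most $C_1c$.
\end{lemma}

\begin{proof}
Condition on $\F$. By a union bound it suffices to treat one server $v$.

\emph{Capacity.} By \eqref{spread}, the number of addresses on $v$ is a sum of independent indicators with mean at most $\omega\beta c$, and $\omega\beta<1$. It changes only at the breakdowns of the period, of which there are at most $\ell$. Chernoff's bound applies at each of them.

\emph{Rule (R1).} Let $2\le n\le q+1$. Consider the number of labels that have been hit at least $n$ times and have an address on $v$. By Lemma~\ref{counts}(a) its mean is at most $N^{o(1)}c\tau_n$, and $c\tau_n\ge1$. It too changes only at breakdowns. By Chernoff's bound it stays below $N^{\delta/2}c\tau_n$, except with negligible probability. Since $\tau_n=\tau_{q+1}$ for all $n>q$, rule (R1) reads from and writes on $v$ at rate at most $qN^{-\delta/2}c=o(c)$.

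\emph{Rule (R2).} Let $Z(t)$ be the sum of $k/h$ over the active labels that have a full address on $v$, where $h$ is the number of full addresses of the label. This rule reads from $v$ at rate $\gamma Z(t)\ind{V_{q+1}(t)=0}$.

Let $A(t)=\int_0^t\ind{V_{q+1}(s)=0}\,ds$ and $\lambda'=k\omega^d\sigma'$. By \eqref{omega}, $\lambda'<\lambda$. At most one of $V_0,\dots,V_q$ is consumed at any time, and only when $V_{q+1}=0$. By Lemma~\ref{counts}(b), the mean amount added to $Z$ during $ds$ is therefore at most $\lambda'c\,dA(s)$. A label that became active at time $s$ is still active at time $t$ with probability at most $e^{-\gamma(A(t)-A(s))}$. Hence
\[
\E(Z(t)\mid\F)\le\int_0^t\lambda'c\,e^{-\gamma(A(t)-A(s))}\,dA(s)\le\frac{\lambda'c}\gamma=\lambda'N^\delta.
\]
Fix $\lambda''\in(\lambda',\lambda)$. By Chernoff's bound, $Z(t)>\lambda''N^\delta$ has negligible probability for each fixed $t$. The process $Z$ increases only when a label becomes active, which each label does at most once in the cycle. Condition on that time, apply the bound to the contribution of the other labels, and take a union over labels. Except with negligible probability, $Z\le\lambda''N^\delta+1$ throughout the period. So (R2) reads from $v$ at rate at most $(\lambda''+o(1))c$.

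An active label writes on the address that moved at its last hit. By \eqref{land}, this address landed on $v$ with conditional probability at most $C/N$. By Lemma~\ref{counts}(b), labels writing on $v$ thus become active at mean rate at most $Cc\,dA(s)$. The preceding argument shows that (R2) writes on $v$ at rate at most $Cc$.

\emph{Rule (R3).} The labels served under this rule use pairwise disjoint sets of servers. So it reads from $v$ at rate at most $k\sigma'c\le\lambda'c$, and writes on $v$ at rate at most $d\sigma'c$.

Rules (R2) and (R3) never serve at the same time, and the lemma follows.
\end{proof}

\subsection{The loss rate}

Let $\Gamma'_q$ be given by \eqref{gamma} with $(x',\sigma',W')$ in place of $(x,\sigma,W)$.

\begin{lemma}\label{deaths}
The long-run mean rate at which labels die, or are found incomplete at the end of a cycle, is at most $(\omega^q\Gamma_q'+o(1))\Pi_r$.
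\end{lemma}

\begin{proof}
\emph{Ends of cycles.} Cut cycles contribute a negligible rate. Any other cycle ends with a stretch of length $N^{-1-\delta}$ that contains no breakdown and in which only $V_{-1}$ is non-empty. During this stretch an incomplete label either is active or has been hit at least twice. By \eqref{gaps} it is served at speed at least $N^{-\delta}/\tau_2\ge N^{1+\delta_0-\delta-o(1)}$. It needs at most $d$ repairs, so it remains incomplete with negligible probability.

\emph{A rough bound on deaths.} A \emph{spell} of a label starts when the label is hit while all its addresses are full. It ends when they are all full again or when the label dies. Spells start at total rate at most $CNc$, and a fatal spell contains at least $r+1$ hits.

Let $j\le r+1$. Outside an event of negligible probability, if a spell has a $(j+1)$-th hit, then this hit follows the $j$-th within a time $N^{2\delta}\tau_j$. For $j=1$ this holds because a cycle lasts at most $C\ell/N$. For $j\ge2$ it holds because (R1) serves the label at speed at least $N^{-\delta}/\tau_j$. The hits of a label form a Poisson process of rate at most $d\mu$. Hence sequences of $r+1$ consecutive hits of a label with such gaps occur at total rate at most
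\begin{equation}\label{rough}
CN^{2r\delta}\,\Pi_r.
\end{equation}

\emph{Exceptional spells.} For each of the following four kinds of fatal spells, the bound \eqref{rough} improves by a factor $N^{2\delta-\delta_0+o(1)}$ or better.
\begin{enumerate}
\item The spell contains at least $r+2$ hits. The additional gap gives a factor $CN^{2\delta}\tau_{r+1}=CN^{2\delta}/c$.
\item The spell is not the first one of the label in the cycle. Then (R1) applies from its first hit, so $\tau_1$ is replaced by $\tau_2$.
\item The label is hit while active, after its $j$-th hit, for some $j\le q$. Its activation time is a stopping time, and its service is suspended for a total time at most $\ell N^\delta/c$. So it stays active for at most $N^{2\delta}/c$, except with negligible probability. Thus $\tau_j$ is replaced by $1/c$.
\item The label is crowded at some time of the cycle. The sequences counted in \eqref{rough} are determined by $\F$ and the address path of the label. Condition on these. By Lemma~\ref{counts}(a) for the other labels, crowding has probability at most $\ell d\cdot CNc\cdot N^{-q-2+o(1)}\le N^{-\delta_0+o(1)}$.
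\end{enumerate}
As $2(r+1)\delta\le\delta_0/2$, these spells occur at rate $o(\Pi_r)$.

\emph{The remaining spells.} Any other fatal spell contains exactly $r+1$ hits. So the label is short, every hit is on a full address, and there is no repair. The spell is the first of the label in the cycle, and the label is never hit while active. Its $(q+1)$-th hit therefore finds it waiting in $V_q$. By Lemma~\ref{counts}(b), the mean number of labels waiting in $V_q$ is at most $\omega^q\sigma'Nc\av{V_q}$. Each of them is hit on a full address at rate $\mu h_q$.

For $q<j\le r$, the label is urgent after its $j$-th hit. The queue $V_{q+1}$ then stays positive for a time at least $N^\delta/c$, unless the cycle is cut, which ends the spell. The conditional probability that the label is next hit on a full address, within the spell and before being repaired or crowded, is thus at most
\[
\frac{h_j\mu}{h_j\sigma'c}+e^{-\sigma'N^\delta}=(1+o(1))\frac\mu{\sigma'c}.
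\]
These spells therefore occur at rate at most
\[
(1+o(1))\,\mu h_q\,\omega^q\sigma'Nc\av{V_q}\Big(\frac\mu{\sigma'c}\Big)^{r-q}.
\]
By Lemma~\ref{fluid}, this is at most $(\omega^q\Gamma'_q+o(1))\Pi_r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{up}]
The policy runs the system of labels, which is non-anticipating. Each label is either vacant or carries one file, whose fragments are at the full addresses of the label. A repair of a label that carries a file is a duplication of that file. The repairs of vacant labels are only simulated.

An offered file is given to a vacant live label if there is one, and is rejected otherwise. The file of a label that dies is lost. The file of a label that is incomplete at the end of a cycle is erased. As soon as one of the bounds of Lemma~\ref{feasible} fails, all files are erased and admissions are suspended until the end of the period. Admissions are also suspended before the first period.

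This policy respects all the constraints. In particular, when a server carries at most $c$ addresses, each of its empty addresses corresponds to a free place. By Lemma~\ref{feasible}, suspensions occupy a negligible fraction of time and cause a negligible loss rate. By Lemma~\ref{deaths},
\[
L\le(\omega^q\Gamma_q'+o(1))\Pi_r=o(Nc).
\]

Outside suspensions, files are admitted at rate $\xi Nc$ whenever some live label is vacant. The long-run admission rate is at most $L$. So the fraction of time during which some live label is vacant tends to $0$. A label stays dead for at most $C\ell/N$, so the mean number of dead labels is $o(Nc)$. It follows that
\[
\bar K\ge(x'+x''-o(1))Nc\ge\alpha Nc
\]
for $N$ large. Finally, $\omega^q\Gamma'_q<(1+\varepsilon)\Gamma_q$ when $(x',\sigma',\omega)$ is chosen close enough to $(x,\sigma,1)$.
\end{proof}

\section{The large-disk regime}\label{large}

The values of $\kappa$ outside \eqref{window} are reached by dividing the network into smaller ones.

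\begin{lemma}\label{split}
Let $N'\le N$ and $c'\le c$ satisfy $\lfloor N/N'\rfloor N'\,\lfloor c/c'\rfloor c'\sim Nc$, and let $\alpha'>\alpha$. For $N$ large,
\[
\frac{L_{N,c}(\alpha)}{Nc}\le\frac{L_{N',c'}(\alpha')}{N'c'}.
\]
\end{lemma}

\begin{proof}
Form $\lfloor N/N'\rfloor$ disjoint sets of $N'$ servers. Divide each server into $\lfloor c/c'\rfloor$ parts, each with $c'$ places and bandwidth $\lambda c'$, and split the offers by independent thinning. This gives $\lfloor N/N'\rfloor\lfloor c/c'\rfloor$ networks with parameters $(N',c')$. Run in each of them the same policy, of mean content at least $\alpha'N'c'$. Expected contents and expected losses add up, even though some of these networks share their breakdowns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The lower bound is Proposition~\ref{low}. If $\kappa<r+1$, then \eqref{window} holds and the upper bound is Proposition~\ref{up}.

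If $\kappa\ge r+1$, then $q=r$, and $\Pi_r/(Nc)=N^{-r(r+1)/2}$ does not depend on $c$. Apply Lemma~\ref{split} with $N'=N$ and $c'=\lfloor N^{r+1/2}\rfloor$, using the policy of Proposition~\ref{up} in each part. Then let $\alpha'$ decrease to $\alpha$, noting that $\Gamma_r$ is continuous in $\alpha$. The writing rates of the parts of a server add up to at most $C_\varepsilon c$.
\end{proof}

\begin{remark}
Take $k=1$, so that $\sigma=\lambda$. For two copies ($p=2$), the number considered in \cite{EE2}, and $\kappa>1$,
\[
L_{N,c}(\alpha)\sim\frac{\lambda\rho^2}{2(1-\rho)}\,c.
\]
For three copies ($p=3$),
\[
L_{N,c}(\alpha)\sim\frac{\mu\rho^2}{1-\rho}\quad(1<\kappa<2),\qquad
L_{N,c}(\alpha)\sim\frac{\lambda\rho^3(2+\rho)}{3(1-\rho)^2}\,\frac c{N^2}\quad(\kappa>2).
\]
\end{remark}

\begin{remark}\label{light}
For $k=1$, $p=d$ and $\kappa>r$, Theorem~\ref{main} reads
\[
\frac1{D_{N,c}(\alpha)}\sim\frac{(r+1)\,\E W^r}{\rho}\times\frac{\mu\rho^r}{r!}\prod_{i=1}^r\Big(\frac{p-i}N\Big)^{p-i}.
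\]
The second factor is the large-$N$ form of the approximation of \cite{IV} for declustered placement, up to the sharing of bandwidth between reading and writing assumed there. By \eqref{takacs}, the first factor exceeds $1$ and tends to $1$ as $\rho\to0$. So the second factor is an asymptotic lower bound for every adaptive policy, and it is sharp in light traffic. By Theorem~\ref{expo}, no policy attains its order of magnitude when $\kappa<r$.
\end{remark}

\begin{remark}
As $\alpha$ increases to the threshold $b/p$, the load $\rho$ tends to $\min(1,\mu/\sigma)$. If $\sigma\le\mu$, the bandwidth is exhausted at the threshold, and $\Gamma_q$ diverges like $(1-\rho)^{-q}$. If $\sigma>\mu$, the storage capacity is exhausted first, as in the overloaded regime of \cite{EE2}. Then $\Gamma_q$ stays bounded up to the threshold, beyond which a redundant fragment must be given up.
\end{remark}

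\section{The small-disk and critical regimes}\label{small}

\begin{proof}[Proof of Theorem~\ref{expo}]
Let $q=\min(r,\lfloor\kappa\rfloor)$, which may be $0$. Then
\[
\frac{q(q+1)}2+(r-q)\kappa=\sum_{j=1}^r\min(j,\kappa),
\]
so Proposition~\ref{low} gives the upper bound on $D_{N,c}(\alpha)$. By Theorem~\ref{main}, the lower bound remains to be proved only for $\kappa\in\{2,\dots,r\}$ and for $\kappa\le1$. Fix $0<\varepsilon<1/2$, and fix $\alpha'>\alpha$ satisfying \eqref{load} with the same $p$.

If $\kappa\in\{2,\dots,r\}$, take $N'=N$ and $c'=\lfloor N^{\kappa-\varepsilon}\rfloor$. Lemma~\ref{split} and Theorem~\ref{main} give
\[
\liminf\frac{\log D_{N,c}(\alpha)}{\log N}\ge\sum_{j=1}^r\min(j,\kappa-\varepsilon).
\]

If $\kappa\le1$, take $c'=c$ and $N'=\lfloor c^{1-\varepsilon}\rfloor=o(N)$. Then $\log c'/\log N'$ tends to $1/(1-\varepsilon)\in(1,2)$. The same two results give $D_{N,c}(\alpha)\ge N'c^{\,r-1}/C$, so
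\[
\liminf\frac{\log D_{N,c}(\alpha)}{\log N}\ge(r-\varepsilon)\kappa.
\]
Letting $\varepsilon\to0$ completes the proof in both cases.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ARS} R. Aghajani, P. Robert and W. Sun. A large scale analysis of unreliable stochastic networks. \emph{Ann. Appl. Probab.} 28 (2018). arXiv:1608.08743.

\bibitem{EE1} A. El Kharroubi and S. El Masmari. Fluid limits of a loss storage network. \emph{Queueing Systems} 101 (2022).

\bibitem{EE2} A. El Kharroubi and S. El Masmari. On a loss storage network with finite capacity. arXiv:2302.05237 (2023).

\bibitem{FR} M. Feuillet and P. Robert. A scaling analysis of a transient stochastic network. \emph{Adv. in Appl. Probab.} 46 (2014). arXiv:1203.6848.

\bibitem{IV} I. Iliadis and V. Venkatesan. Expected annual fraction of data loss as a metric for data storage reliability. IBM Research Report RZ 3876 (2014).

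\bibitem{LCZ} Q. Lian, W. Chen and Z. Zhang. On the impact of replica placement to the reliability of distributed brick storage systems. Microsoft Research Report MSR-TR-2005-71 (2005).

\bibitem{Luby} M. Luby. Repair rate lower bounds for distributed storage. arXiv:2002.07904 (2020).

\bibitem{SFR} W. Sun, M. Feuillet and P. Robert. Analysis of large unreliable stochastic networks. \emph{Ann. Appl. Probab.} 26 (2016). arXiv:1505.02582.

\bibitem{SSMRS} W. Sun, V. Simon, S. Monnet, P. Robert and P. Sens. Analysis of a stochastic model of replication in large distributed storage systems: a mean-field approach. arXiv:1701.00335 (2017).

\bibitem{Tak} L. Tak\'acs. A single-server queue with Poisson input. \emph{Oper. Res.} 10 (1962).

\bibitem{VI} V. Venkatesan and I. Iliadis. Effect of codeword placement on the reliability of erasure coded data storage systems. IBM Research Report RZ 3827 (2012, updated 2013).

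\bibitem{VIH} V. Venkatesan, I. Iliadis, X.-Y. Hu, R. Haas and C. Fragouli. Effect of replica placement on the reliability of large scale data storage systems. \emph{Proc. IEEE MASCOTS} (2010).

\end{thebibliography}

\end{document}
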